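# Learnability Beyond AC⁰ with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that constant-depth circuits of quasipolynomial size with polylogarithmically many threshold gates of arbitrary weight can be learned from random examples in quasipolynomial time, to inverse quasipolynomial error. Jackson, Klivans and Servedio proved this for majority gates under the uniform distribution, and left open the case of even one general threshold gate. Later algorithms for general threshold gates have a polynomial in $1/\epsilon$ in the exponent, where ours has a polynomial in $\log(1/\epsilon)$. The algorithm works under every product distribution. It also tolerates arbitrary labels, achieving error $(1+\alpha)\mathrm{opt}+\epsilon$ for any inverse polylogarithmic $\alpha$. The proof combines a dimension argument for polynomials on dense subsets of a small cube with decision tree boosting.

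## 1 Introduction

### 1.1 Motivation

Jackson, Klivans and Servedio [14] showed that $\mathsf{AC}^0$ remains learnable in quasipolynomial time from uniform random examples when polylogarithmically many majority gates are added. Under a factoring assumption, they also showed that the number of such gates cannot be increased. This leaves the question of whether the gates can be made stronger.

A majority gate simulates a threshold gate with small integer weights. General threshold gates may need exponentially large weights, and Jackson *et al.* showed that their analysis breaks down for a single such gate at the output of an $\mathsf{AC}^0$ circuit. In this paper we remove the restriction on the weights and keep the polylogarithmic dependence of the exponent on $1/\epsilon$.

### 1.2 Previous Results

Linial, Mansour and Nisan [17] learned $\mathsf{AC}^0$ under the uniform distribution by estimating its low-degree Fourier coefficients. The algorithm of [14] learns size-$s$ depth-$d$ circuits with $t$ majority gates to error $\epsilon$ in time $n^{O((t\log^{2d+1}s+\log(1/\epsilon))^{d+1})}$.

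The closest work on general threshold gates is based on noise sensitivity. Gopalan and Servedio [12] learned a threshold of $\mathsf{AC}^0$ circuits in subexponential time, and in quasipolynomial time for constant $\epsilon$ assuming the Gotsman–Linial conjecture. Chen, Santhanam and Srinivasan [7] learned $\mathsf{AC}^0$ with $n^{\Omega(1)}$ threshold gates to constant error in time $2^{n^{1/4+o(1)}}$. The asymptotic Gotsman–Linial conjecture was recently proved by OpenAI [21]. This makes the result of [12] unconditional, and the new bound can also be used in the argument of [7].

All of these results use the low-degree algorithm. A single majority already needs degree $\Omega(\min(n,1/\epsilon^2))$ to capture all but $\epsilon$ of its Fourier weight. The method therefore has a polynomial in $1/\epsilon$ in its exponent, and gives no nontrivial bound at $\epsilon=1/n$.

More is known when the threshold gates read the input variables directly. Functions of a few halfspaces were studied under the uniform distribution in [16] and under arbitrary distributions in [1]; see also [26]. Noise-tolerant algorithms are known for one halfspace on the cube [6, 27], and for polynomial threshold functions of constant degree on the cube [9] and in Gaussian space [10]. Daniely [8] obtained error $(1+\alpha)\mathrm{opt}+\epsilon$ for one halfspace on the sphere. These results do not cover threshold gates whose inputs are computed by circuits.

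### 1.3 Our Results

Our main result is the following. The precise bound is Theorem 11 in Section 3.4.

**Theorem 1** *Constant-depth circuits of size $2^{\mathrm{polylog}\,n}$ with $\mathrm{polylog}(n)$ threshold gates of arbitrary weight can be learned to error $2^{-\mathrm{polylog}\,n}$ in quasipolynomial time, from random examples drawn from any product distribution. If the labels are arbitrary and the best such circuit has error $\mathrm{opt}$, then error*
$$\Big(1+\frac1{\mathrm{polylog}\,n}\Big)\mathrm{opt}+2^{-\mathrm{polylog}\,n}$$
*can be achieved in quasipolynomial time.*

Theorem 1 of [14] is the case of majority gates, the uniform distribution and $\mathrm{opt}=0$. To our knowledge, our theorem is new already for one threshold gate at the output of an $\mathsf{AC}^0$ circuit, with noiseless uniform examples and error $1/n$.

### 1.4 Our Approach

Probabilistic polynomials turn the circuit into a constant number of rounds of queries to signs of low-degree polynomials. Even with one query, this does not reduce learning to linear programming. The error of the conversion is much larger than the reciprocal of the number of monomials, so the sample would contain many wrong labels.

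We instead grow a decision tree. At each node we have a known region $R$ of the cube, and we seek a weak hypothesis on $R$. The region may be very thin, and one label may be very rare in it. Our weak learner searches over low-order parities multiplied by random weight functions that are computed from $R$.

The weights come from a *splitting lemma*. Given a dense subset of a cube of polylogarithmic dimension, we construct one space of functions on it with the following property. For every low-degree polynomial $p$, nearly all of the space is spanned by functions concentrated on $\{p>0\}$ and functions concentrated on $\{p\le0\}$. The weight on the wrong side is exponentially small, and the coefficients of $p$ are unrestricted. We apply the lemma on nested random subcubes, once for each round of queries and once more at the end. This gives a test on pairs of correlated examples. Taking a high power of the associated operator removes the need for correlated examples.

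Several ingredients come from earlier work.

- Counting dimensions of polynomial spaces near the middle degree goes back to [23, 2]. The closest precedents are the influence bound for rational functions presented by Grebennikov [13], who credits the argument to GPT-6 Pro, and the proof in [21]. Those results concern the whole cube, and we do not invoke them.
- Random subcubes are used as in Peres [22], and rounds are fixed one at a time as in [7].
- We use Newman's rational approximation [19], outlier removal in the spirit of [5, 11], the fitting procedure of [25], and the boosting analysis of Kearns and Mansour [15].

### 1.5 Organization

Section 2 contains definitions. Section 3 gives the algorithm and its analysis, assuming the splitting lemma. Section 4 proves that lemma.

## 2 Preliminaries

Boolean functions map $\{0,1\}^n$ to $\{0,1\}$, with $n\ge2$. We write $\log$ for $\log_2$, $\mathbf 1[\cdot]$ or $1_R$ for an indicator, and $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. A *threshold gate* computes $\mathbf 1[\sum_i c_iv_i>c_0]$ from its inputs $v_i$, where the $c_i$ are arbitrary reals. Let $\mathcal C(s,d,t)$ be the class of circuits of size $s$ and depth $d$ made of unbounded fan-in AND and OR gates, NOT gates, and at most $t$ threshold gates. We assume $s\ge n$ and $t\ge1$.

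We work mostly with the following class.

**Definition 2** *A* threshold program *has $t$ queries, divided into $d$ rounds. For each query $i$ and each $b\in\{0,1\}^t$ it specifies a real polynomial $p_{i,b}$ of degree at most $k$. This polynomial depends only on the bits of $b$ from rounds before that of $i$. The answer vector $g(x)$ is defined round by round by $g_i(x)=\mathbf 1[p_{i,g(x)}(x)>0]$. The output is $F(g(x))$, for an arbitrary Boolean function $F$. We write $\mathcal P(d,t,k)$ for this class.*

We allow empty rounds and dummy queries, and assume $t\ge d$ and $k\ge1$. The class is closed under negation. By induction on the rounds,
$$g(x)=b\quad\Longleftrightarrow\quad \mathbf 1[p_{i,b}(x)>0]=b_i\ \text{ for all } i. \tag{1}$$

On a small cube $\{0,1\}^m$ we use the ordinary Euclidean norm, and all projections are orthogonal. Inside a matrix product, a function stands for the diagonal matrix of its values. A subspace is *$\eta$-concentrated* on a set $Y$ if each of its vectors satisfies $\|1_{Y^c}v\|\le\eta\|v\|$.

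### 2.1 The Learning Model

The learner receives independent examples $(x,y)\in\{0,1\}^n\times\{0,1\}$. The marginal of $x$ is a product distribution $\mathcal D$, which need not be known. The conditional distribution of $y$ given $x$ is arbitrary. The error of $h$ is $\Pr[h(x)\ne y]$, and $\mathrm{opt}$ is the least error of a function in the class being learned. The learner is given the parameters of the class, and its hypothesis must be computable within the stated time bound.

For functions on $\{0,1\}^n$, expectations are over $\mathcal D$ and $\langle f,f'\rangle=E[ff']$. For a region $R\subseteq\{0,1\}^n$ let $a_j(R)=\Pr[x\in R,\ y=j]$. The *advantage* of a real-valued function $f$ on $R$ is
$$\mathrm{adv}_R(f)=E[f(x)\mid x\in R,\,y=1]-E[f(x)\mid x\in R,\,y=0].$$

## 3 The algorithm

Section 3.1 constructs random features from a region, and Section 3.2 uses them for weak learning. Section 3.3 boosts the weak learner. Section 3.4 applies the result to circuits.

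### 3.1 Random features for a known region

The following lemma is proved in Section 4.

**Lemma 3 (Splitting lemma)** *There is an absolute integer constant $C$ with the following property. Let $k\ge1$ and $0<\beta,\eta\le1/2$, and put*
$$m=m(k,\beta,\eta)=\lceil k\log(1/\eta)/\beta\rceil^C.$$
*Given $S_0\subseteq\{0,1\}^m$ with $|S_0|\ge\eta2^m$, one can compute deterministically, in time $2^{O(m)}$, the rational projection matrix $\Pi$ of a nonzero space $V$ of vectors supported on $S_0$ such that:*

*(a) $\Pi(\sigma,\sigma)\le\eta$ for every $\sigma$.*

*(b) For every real polynomial $p$ of degree at most $k$, there are subspaces $V^1,V^0\subseteq V$ that are $\eta$-concentrated on $\{p>0\}$ and $\{p\le0\}$ respectively, with $\dim V^1+\dim V^0\ge(1-\beta)\dim V$.*

We use the lemma to decompose a weight function $w:\{0,1\}^m\to[0,1]$. While at least $\eta2^m$ points have remaining weight at least $\eta$, apply Lemma 3 to those points and subtract the diagonal of $\Pi$ from the weights. The weights stay nonnegative. Their sum drops by $\operatorname{tr}\Pi\ge1$ each time, so there are at most $2^m$ steps. Let $\Pi_1,\Pi_2,\dots$ be the projections obtained, and put
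$$\ell(\sigma)=\sum_a\Pi_a(\sigma,\sigma),\qquad \kappa(\sigma,\tau)=\sum_a\Pi_a(\sigma,\tau)^2 .$$

**Lemma 4** *Suppose that $\eta^2\le\beta/4$.*

*(a) The kernel $\kappa$ is symmetric, $\sum_\tau\kappa(\sigma,\tau)=\ell(\sigma)\le w(\sigma)$, and $\kappa(\sigma,\sigma)\le\eta w(\sigma)$. Also $\sum_\sigma(w(\sigma)-\ell(\sigma))\le2\eta2^m$.*

*(b) If $\deg p\le k$, the sum of $\kappa(\sigma,\tau)$ over ordered pairs on which $\mathbf 1[p>0]$ differs is at most $\beta\sum_\sigma w(\sigma)$.*

*(c) Let $Y$ be a union of $t$ sets, each of the form $\{p>0\}$ or $\{p\le0\}$ with $\deg p\le k$. For each $a$ there is a projection $X_a$ onto a subspace of the range of $\Pi_a$ such that*
$$\operatorname{tr}X_a\le t\big(\operatorname{tr}(\Pi_a1_Y)+2\beta\operatorname{tr}\Pi_a\big),\qquad \operatorname{tr}\big((\Pi_a-X_a)1_Y\big)\le t\eta^2\operatorname{tr}\Pi_a .$$

**Proof:** Part (a) follows from $\Pi_a^2=\Pi_a$, Lemma 3(a) and the stopping rule. For the other parts fix $\Pi=\Pi_a$, with range $V$ of dimension $r$.

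For (b), let $P=\{p>0\}$, and let $\lambda_1,\dots,\lambda_r\in[0,1]$ be the eigenvalues of $\Pi1_P\Pi$ on $V$. By the minimax principle, at least $\dim V^1$ of them are at least $1-\eta^2$, and at least $\dim V^0$ are at most $\eta^2$. Hence
$$\sum_{\sigma\in P,\,\tau\notin P}\Pi(\sigma,\tau)^2=\sum_i\lambda_i(1-\lambda_i)\le(\eta^2+\beta/4)r\le\beta r/2 .$$
Sum over $a$ and over both orders of the pair, using $\sum_a\operatorname{tr}\Pi_a\le\sum_\sigma w(\sigma)$.

For (c), write $Y=Y_1\cup\dots\cup Y_t$. Lemma 3 gives subspaces $U_i$ and $U_i'$ concentrated on $Y_i$ and on its complement. We have $(1-\eta^2)\dim U_i\le\operatorname{tr}(\Pi1_Y)$. So the codimension of $U_i'$ in $V$ is at most
$$\beta r+\dim U_i\le\operatorname{tr}(\Pi1_Y)+2\beta r.$$
Let $\Pi-X_a$ be the projection onto $\bigcap_iU_i'$. Adding the codimensions gives the first bound. A unit vector in the intersection has squared norm at most $t\eta^2$ on $Y$, which gives the second. ■

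Now fix a region $R\subseteq\{0,1\}^n$ with $\mu=\Pr[x\in R]$, and parameters $0<\beta,\eta\le1/2$ with $\eta^2\le\beta/4$. Put $Z_0=1$, and for $h=1,\dots,d+1$ put
$$\eta_h=\eta/Z_{h-1},\qquad m_h=m(k,\beta,\eta_h),\qquad Z_h=(2^{m_h}-1)Z_{h-1}.$$

We construct random sets $[n]=J_0\supseteq J_1\supseteq\dots\supseteq J_{d+1}$ and random weights $w_h:\{0,1\}^n\to[0,1]$, starting from $w_0=1_R$. Level $h$ uses an independent *seed* $\omega_h=(\pi,z,\sigma,\tau)$ with three independent parts:

- a uniformly random map $\pi:[n]\to[m_h]$;
- a point $z$ drawn from $\mathcal D$;
- a uniformly random ordered pair $(\sigma,\tau)$ of distinct points of $\{0,1\}^{m_h}$.

For $x\in\{0,1\}^n$ define $\Gamma=\Gamma_x:\{0,1\}^{m_h}\to\{0,1\}^n$ by
$$\Gamma(u)_i=\begin{cases}z_i&\text{if } i\in J_{h-1}\text{ and }u_{\pi(i)}\ne\sigma_{\pi(i)},\\ x_i&\text{otherwise.}\end{cases}$$
Thus $\Gamma(\sigma)=x$, and composition with $\Gamma$ does not increase the degree of a polynomial. Decompose $w_{h-1}\circ\Gamma$ with parameters $k,\beta,\eta_h$, obtaining $\ell_\Gamma$ and $\kappa_\Gamma$. Set
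$$w_h(x)=\kappa_\Gamma(\sigma,\tau),\qquad J_h=\{i\in J_{h-1}:\sigma_{\pi(i)}\ne\tau_{\pi(i)}\}.$$
Note that $\Gamma(\tau)$ is $x$ with its coordinates in $J_h$ overwritten by those of $z$. The construction uses membership in $R$ and unlabeled examples only.

Fix the earlier seeds and draw $x$ from $\mathcal D$. Exchanging $x_i$ with $z_i$ on any set of coordinates preserves the distribution of $(x,z)$. Hence the map $\Gamma$ is independent of $(\sigma,\tau)$, and each $\Gamma(u)$ has distribution $\mathcal D$. For every function $\Phi$ we therefore have
$$(2^{m_h}-1)\,E_{x,\omega_h}\big[w_h(x)\Phi(\Gamma,\sigma,\tau)\big]=E_\Gamma\Big[2^{-m_h}\sum_{\sigma\ne\tau}\kappa_\Gamma(\sigma,\tau)\Phi(\Gamma,\sigma,\tau)\Big]. \tag{2}$$
For fixed $x$, the map $\Gamma_x$ does not depend on $\tau$. Summing over $\tau$ and using Lemma 4(a) gives
$$(2^{m_h}-1)\,E_{\omega_h}[w_h(x)]\le w_{h-1}(x). \tag{3}$$
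Let $\bar w_h(x)=Z_hE_{\omega_1,\dots,\omega_h}[w_h(x)]$. The next lemma says that each level loses little weight and nearly fixes one more round of queries.

**Lemma 5** *Let $0\le h\le d$.*

*(a) $\bar w_h\le1_R$ and $E[1_R-\bar w_h]\le3h\eta$.*

*(b) Fix a program in $\mathcal P(d,t,k)$ with $t_h$ queries in its first $h$ rounds. There is a guess $b_h(x)$ for the answers to those queries, determined by $\omega_1,\dots,\omega_h$ and the coordinates of $x$ outside $J_h$, such that*
$$Z_h\,E\big[w_h(x)\,\mathbf 1[b_h(x)\text{ is wrong}]\big]\le t_h\beta\mu .$$

**Proof:** Both parts are trivial for $h=0$, and we use induction. Inequality (3) gives $\bar w_h\le\bar w_{h-1}$. By (2) with $\Phi=1$ and Lemma 4(a), $E[\bar w_{h-1}-\bar w_h]\le3\eta_hZ_{h-1}=3\eta$. This proves (a).

For (b), keep the guess $b=b_{h-1}(x)$ for the earlier rounds. For a query $i$ in round $h$, guess $\mathbf 1[p_{i,b}(\Gamma(\tau))>0]$. These guesses do not depend on the coordinates of $x$ in $J_h$.

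If the new guess is wrong, then either $b$ is wrong, or some $\mathbf 1[p_{i,b}\circ\Gamma>0]$ in round $h$ differs at $\sigma$ and $\tau$. By (3), the first event contributes at most $t_{h-1}\beta\mu$. The guess $b$ is constant on the image of $\Gamma$. So once the earlier seeds and $\Gamma$ are fixed, $p_{i,b}\circ\Gamma$ is a fixed polynomial of degree at most $k$. By (2) and Lemma 4(b), each query in round $h$ contributes at most $\beta E[\bar w_{h-1}]\le\beta\mu$. ■

The last level defines an operator. Write $\omega=(\omega_1,\dots,\omega_{d+1})$, $Z=Z_{d+1}$ and $w_\omega=w_{d+1}$, and let $x^\omega$ be the point $\Gamma_x(\tau)$ of level $d+1$. Put
$$(Q\xi)(x)=Z\,E_\omega\big[w_\omega(x)\,\xi(x^\omega)\big].$$
By (2) and the symmetry of $\kappa_\Gamma$, the operator $Q$ is self-adjoint on $L^2(\mathcal D)$.

Every program has an approximator whose correlations are controlled by $Q$. Its error in one direction is governed by $\eta$, which we can afford to make very small. This is what lets us handle regions in which one label is rare.

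**Lemma 6** *For every $c\in\mathcal P(d,t,k)$ there is a function $\phi$ with $0\le\phi\le1_R$ such that:*

*(a) $E[\phi\,(1-c)]\le3t^2\beta\mu$;*

*(b) $E[(1_R-\phi)\,c]\le6t\eta$;*

*(c) $\langle\phi,\xi\rangle^2\le\langle\xi,Q\xi\rangle+\eta$ for every $\xi:\{0,1\}^n\to[-1,1]$.*

**Proof:** Write $c=F\circ g$. Fix $\omega_1,\dots,\omega_d$ and the map $\Gamma$ of level $d+1$, and let $\Pi_a$ be the projections in the decomposition of $w_d\circ\Gamma$. The guess $b=b_d$ is constant on the image of $\Gamma$. Let $Y=\{u:g(\Gamma(u))\ne b\}$. By (1), Lemma 4(c) applies to $Y$. If $F(b)=0$, take $X_a$ from that lemma. If $F(b)=1$, take $X_a=\Pi_a$.

With $\Gamma=\Gamma_x$, define
$$\phi(x)=Z_dE_\omega\Big[\sum_aX_a(\sigma,\sigma)\Big],\qquad \bar\ell(x)=Z_dE_\omega[\ell_\Gamma(\sigma)].$$
Then $0\le\phi\le\bar\ell\le\bar w_d\le1_R$. Lemmas 4(a) and 5(a) give $E[1_R-\bar\ell]\le(3d+2)\eta\le5t\eta$.

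Let $E^*$ denote the operation $Z_d\,E_{\omega_1,\dots,\omega_d,\Gamma}\,2^{-m_{d+1}}\sum_a$. Inside a matrix product, identify a function $f$ on $\{0,1\}^n$ with $f\circ\Gamma$. Since $\sigma$ is uniform and independent of $\Gamma$,
$$E[\phi f]=E^*\operatorname{tr}(X_af),\qquad E[\bar\ell f]=E^*\operatorname{tr}(\Pi_af).$$
In particular $E^*\operatorname{tr}\Pi_a\le\mu$. Since $\ell_\Gamma\le w_d\circ\Gamma$, Lemma 5(b) gives $E^*\operatorname{tr}(\Pi_a1_Y)\le t\beta\mu$.

Outside $Y$ we have $c\circ\Gamma=F(b)$. So for either value of $F(b)$,
$$\operatorname{tr}\big(X_a(1-c)\big)\le t\big(\operatorname{tr}(\Pi_a1_Y)+2\beta\operatorname{tr}\Pi_a\big),\qquad \operatorname{tr}\big((\Pi_a-X_a)c\big)\le t\eta\operatorname{tr}\Pi_a .$$
Applying $E^*$ to the first inequality proves (a). The second gives $E[(\bar\ell-\phi)c]\le t\eta$, and hence (b).

For (c), the Cauchy–Schwarz inequality for the Frobenius norm gives
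$$|\operatorname{tr}(X_a\xi)|=|\operatorname{tr}(X_a\Pi_a\xi\Pi_a)|\le(\operatorname{tr}\Pi_a)^{1/2}\,\|\Pi_a\xi\Pi_a\|_{\mathrm F}.$$
A second application of Cauchy–Schwarz, with $E^*\operatorname{tr}\Pi_a\le1$, gives
$$\langle\phi,\xi\rangle^2\le E^*\|\Pi_a\xi\Pi_a\|_{\mathrm F}^2=Z_dE\Big[2^{-m_{d+1}}\sum_{\sigma,\tau}\kappa_\Gamma(\sigma,\tau)\,\xi(\Gamma(\sigma))\,\xi(\Gamma(\tau))\Big].$$
By (2), the terms with $\sigma\ne\tau$ contribute exactly $\langle\xi,Q\xi\rangle$. By Lemma 4(a), the other terms contribute at most $\eta$. ■

The quantity $\langle\xi,Q\xi\rangle$ involves pairs of correlated points, and the learner cannot obtain labels for such pairs. We therefore pass to a power of $Q$. Let
$$M=m_1\cdots m_{d+1},\qquad T=2\lceil M\ln n\rceil,\qquad \gamma=(\eta/Z)^T/7 .$$
Draw independent copies $\omega^1,\dots,\omega^T$ of $\omega$. Put $x^0=x$ and $x^j=(x^{j-1})^{\omega^j}$. Let $K$ be the set of coordinates that are never overwritten; it depends only on the seeds. Choose $A\subseteq K$ uniformly. A *random feature* is the function
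$$f(x)=\chi_A(x)\prod_{j=1}^Tw_{\omega^j}(x^{j-1}),$$
which takes values in $[-1,1]$.

**Lemma 7** *If $|\xi|\le1$ and $\langle\xi,Q\xi\rangle\ge\eta$, then a random feature satisfies $|\langle\xi,f\rangle|\ge\gamma$ with probability at least $\gamma^2$.*

**Proof:** The operator $Q$ is self-adjoint, $T$ is even and $\langle\xi,\xi\rangle\le1$. So the spectral theorem and Jensen's inequality give
$$\eta^T\le\langle\xi,Q^T\xi\rangle=Z^T\,E\Big[\xi(x)\,\xi(x^T)\prod_{j=1}^Tw_{\omega^j}(x^{j-1})\Big].$$
For fixed seeds, $\xi(x^T)$ is a $[-1,1]$-valued function of the coordinates of $x$ in $K$. It is thus a combination of the $\chi_A$ with $A\subseteq K$, with coefficients of magnitude at most 1. It follows that
$$(\eta/Z)^T\le E\big[2^{|K|}|\langle\xi,f\rangle|\big]\le E\big[4^{|K|}\big]^{1/2}\,E\big[\langle\xi,f\rangle^2\big]^{1/2}.$$
Condition on all the pairs $(\sigma,\tau)$ in the seeds. The coordinates then belong to $K$ independently, each with probability at most $(1-1/M)^T\le1/n$. Hence $E[4^{|K|}]\le e^3$, and $E[\langle\xi,f\rangle^2]\ge49e^{-3}\gamma^2\ge2\gamma^2$. The lemma follows because $|\langle\xi,f\rangle|\le1$. ■

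### 3.2 Weak learning on a known region

Lemma 7 guarantees only a small correlation for a single feature. Boosting it directly would be too expensive, because each feature makes many calls to the membership test for its region. We first combine many features of the same region into a hypothesis with large advantage.

**Theorem 8** *Let $0<\alpha,\theta\le1/2$ and $\Lambda=kt\log(n/\theta)/\alpha$. There is an algorithm that is given examples and a membership test for a region $R$ with $a_0(R),a_1(R)\ge\theta$, and outputs a Boolean function $h$. With probability at least $1-\delta$, if some $c\in\mathcal P(d,t,k)$ has $\mathrm{adv}_R(c)\ge\alpha$, then $\mathrm{adv}_R(h)\ge\alpha/4$.*

*Counting a membership test as one step, $h$ can be evaluated in $\mathcal T=\exp(\Lambda^{2^{O(d)}})$ steps, and the algorithm takes $\mathcal T\cdot\mathrm{poly}(\log(1/\delta))$ steps.*

**Proof:** Use the construction of Section 3.1 with
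$$\beta=\frac{\alpha}{48t^2},\qquad\eta=\frac{(\theta\alpha)^2}{512\,t}.$$
These satisfy $\eta^2\le\beta/4$. Write $a_j=a_j(R)$ and define
$$G(x)=\frac\theta2\,1_R(x)\left(\frac{\Pr[y=1\mid x]}{a_1}-\frac{\Pr[y=0\mid x]}{a_0}\right).$$
Then $|G|\le1/2$, $E[G]=0$, and $\langle G,f\rangle=\frac\theta2\mathrm{adv}_R(f)$ for every $f$.

The algorithm maintains a function $\hat G$, initially zero. Let $\xi=G-\hat G$ and $h=\mathbf 1[\hat G>0]$. Each iteration does the following.

1. Draw $O(\gamma^{-2}\log(1/\gamma\delta))$ random features, and add $2h-1$ to the list.
2. For each $f$ in the list, estimate $\langle\xi,f\rangle$ to within $\gamma/4$ from fresh examples.
3. If some estimate has magnitude at least $3\gamma/4$, add $\pm\gamma f/2$ to $\hat G$, with the sign of the estimate, and truncate the values to $[-1/2,1/2]$. Otherwise stop and output $h$.

When the estimates are accurate, each update decreases $E[\xi^2]$ by at least $\gamma^2/4$. So there are at most $1/\gamma^2$ updates, and we abort with a constant hypothesis if there are more. By Lemma 7, Chernoff bounds and a union bound, with probability at least $1-\delta$ the algorithm stops with
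$$\langle\xi,Q\xi\rangle<\eta,\qquad|\langle\xi,2h-1\rangle|<\gamma .$$

Suppose that $\mathrm{adv}_R(c)\ge\alpha$. If $a_1\le a_0$, let $\phi$ be the function given by Lemma 6 for $c$. Since $a_0\ge\mu/2$,
$$\mathrm{adv}_R(\phi)\ge\mathrm{adv}_R(c)-\frac{6t\eta}{a_1}-\frac{3t^2\beta\mu}{a_0}\ge\frac{3\alpha}4 .$$
If $a_1>a_0$, exchange the labels and apply the same argument to $1-c$. This gives a function $\phi$ with $\mathrm{adv}_R(\phi)\le-3\alpha/4$. In both cases $|\langle G,\phi\rangle|\ge3\theta\alpha/8$.

Lemma 6(c) gives $|\langle\xi,\phi\rangle|\le\sqrt{2\eta}\le\theta\alpha/16$, and also $\gamma\le\theta\alpha/16$. Therefore
$$\theta\,\mathrm{adv}_R(h)=\langle G,2h-1\rangle\ge E|\hat G|-\gamma\ge|\langle\hat G,\phi\rangle|-\gamma\ge\frac{\theta\alpha}4 .$$

It remains to bound the time. We have $m_1\le\Lambda^{O(1)}$ and $m_{j+1}\le(\Lambda+m_1+\dots+m_j)^{O(1)}$. Hence all the $m_j$, as well as $T$ and $\log(1/\gamma)$, are at most $\Lambda^{2^{O(d)}}$. A value of $w_j$ is a rational number with $2^{O(m_j)}$ bits, and it is computed in time $2^{O(m_j)}$ from $2^{m_j}$ values of $w_{j-1}$. To evaluate $h$ at a point, we evaluate at most $1/\gamma^2$ features there and replay the updates in order. The stated bounds follow. ■

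### 3.3 Learning threshold programs under product distributions

We boost by growing a decision tree, using the potential $\sqrt{a_0a_1}$ of Kearns and Mansour [15]. For $0<\alpha,\epsilon\le1/2$ put
$$H=\lceil128\,\alpha^{-2}\ln(2/\epsilon)\rceil,\qquad\theta=\epsilon\,2^{-H}/6 .$$
The root is the whole cube. A node with region $R$ is treated as follows.

1. Estimate $a_0(R)$ and $a_1(R)$ to within $\theta/2$. If an estimate is below $3\theta/2$, make $R$ a *light* leaf. Otherwise, if the node has depth $H$, make it a *deep* leaf.
2. If $R$ is not yet a leaf, run the algorithm of Theorem 8 and estimate $\mathrm{adv}_R(h)$ to within $\alpha/16$. If the estimate is at least $3\alpha/16$, split $R$ according to $h$. Otherwise make it a *stalled* leaf.

Each leaf predicts the label with the larger estimate. We allow failure probability $\delta2^{-H-1}$ at each node, and assume from now on that no failure occurs. A leaf then contributes at most $\min(a_0,a_1)+\theta$ to the error, and there are at most $2^H$ leaves. We bound $\min(a_0,a_1)$ for each kind of leaf.

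At a light leaf, $\min(a_0,a_1)\le2\theta$.

For the deep leaves, consider a split, and let $u$ and $v$ be the means of $h$ on $R$ given $y=1$ and $y=0$. Then $u-v\ge\alpha/8$. The sum of $\sqrt{a_0a_1}$ over the two children is its value at the parent multiplied by
$$\sqrt{uv}+\sqrt{(1-u)(1-v)}\le\sqrt{1-(u-v)^2}\le e^{-\alpha^2/128}.$$
Since $\min(a_0,a_1)\le\sqrt{a_0a_1}$, the sum over all deep leaves is at most $e^{-\alpha^2H/128}\le\epsilon/2$.

At a stalled leaf, $\mathrm{adv}_R(h)<\alpha/4$. So every $c\in\mathcal P(d,t,k)$ has $\mathrm{adv}_R(c)<\alpha$, and
$$\Pr[x\in R,\ c(x)\ne y]\ge\min(a_0,a_1)\big(1-\mathrm{adv}_R(c)\big)\ge(1-\alpha)\min(a_0,a_1).$$
Taking $c$ to be optimal, the sum over all stalled leaves is at most $\mathrm{opt}/(1-\alpha)$.

The total error is thus at most $\mathrm{opt}/(1-\alpha)+\epsilon/2+3\theta2^H=\mathrm{opt}/(1-\alpha)+\epsilon$. Membership in a region at depth $i$ can be decided in time $(2\mathcal T)^i$. Both $H$ and $\log(1/\theta)$ are polynomial in $\log(1/\epsilon)/\alpha$. Replacing $\alpha$ by $\alpha/2$, we have proved the following.

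**Theorem 9** *Let $0<\alpha\le1$ and $0<\epsilon,\delta\le1/2$. Under any product distribution and with arbitrary labels, $\mathcal P(d,t,k)$ can be learned to error $(1+\alpha)\mathrm{opt}+\epsilon$, with probability $1-\delta$, in time*
$$\exp\Big(\big(kt\log(n/\epsilon)/\alpha\big)^{2^{O(d)}}\Big)\cdot\mathrm{poly}(\log(1/\delta)).$$

### 3.4 Learning constant-depth circuits with threshold gates

We use the probabilistic polynomials of Tarui [24] and of Beigel, Reingold and Spielman [4]; see also [2].

**Theorem 10** *Let $f$ be computed by a depth-$d$ AND/OR/NOT circuit with at most $s$ gates and inputs, and let $0<\epsilon\le1/2$. There is a random real polynomial $P$ of degree $(O(\log s\cdot\log(s/\epsilon)))^d$ such that $\Pr_P[P(v)\ne f(v)]\le\epsilon$ for every input $v$.*

Take a circuit in $\mathcal C(s,d,t)$, and regard its output gate as one more threshold gate. Assign each threshold gate to the round given by its depth. Each input to a threshold gate is computed by an AND/OR/NOT circuit from $x$ and from threshold gates of earlier rounds. There are at most $2s$ distinct such inputs.

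Apply Theorem 10 to each of them with error $\epsilon/(8s)$, treating the values of the earlier threshold gates as additional variables. Substituting these polynomials into the linear forms of the threshold gates gives a random program with $d$ rounds, at most $t+1$ queries and degree $(\log(s/\epsilon))^{O(d)}$.

For each $x$, with probability at least $1-\epsilon/4$ all the polynomials are correct at $x$ and the true gate values. In that case the program agrees with the circuit on $x$. By averaging, some fixed program differs from the circuit with probability at most $\epsilon/4$ under $\mathcal D$. Applying Theorem 9 with accuracy $\epsilon/2$ gives our main result.

**Theorem 11** *Let $0<\alpha\le1$ and $0<\epsilon,\delta\le1/2$. Under any product distribution and with arbitrary labels, $\mathcal C(s,d,t)$ can be learned from random examples to error $(1+\alpha)\mathrm{opt}+\epsilon$, with probability $1-\delta$, in time*
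$$\exp\Big(\big(t\log(s/\epsilon)/\alpha\big)^{2^{O(d)}}\Big)\cdot\mathrm{poly}(\log(1/\delta)).$$
*The bound does not depend on the weights of the threshold gates.*

Theorem 1 is the case in which $d$ is constant and $t$, $\log s$, $\log(1/\epsilon)$ and $1/\alpha$ are polylogarithmic in $n$.

### 3.5 Discussion

The number of gates in Theorem 1 is best possible under the factoring assumption of [14]. By Corollary 19 of that paper, the assumption rules out quasipolynomial-time learning of depth-5 circuits with more than polylogarithmically many majority gates, even with membership queries.

The gates themselves can be strengthened further. If each of the $t$ gates takes the sign of a polynomial of polylogarithmic degree in its inputs, the program of Section 3.4 still has polylogarithmic degree. So Theorem 1 holds for these gates too.

Our dependence on the depth is worse than that of [14]. The power of $\log n$ in our exponent is $2^{O(d)}$, while their use of Beigel's theorem [3] gives $O(d^2)$ for noiseless majority circuits. Our hypothesis is also more complicated than their majority of parities. We do not know whether low-order parities alone suffice as weak hypotheses for general threshold gates.

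## 4 Proof of the splitting lemma

The space $V$ will consist of the polynomials of some degree slightly below $m/2$, restricted to a large subset of $S_0$. Multiplication by a low-degree polynomial nearly preserves such a space. If $|p|$ varied over a moderate range, rational approximation of its sign would then split $V$. The main work is to show that $V$ is close to a direct sum of spaces, on each of which $|p|$ does have moderate range.

Notation in this section is local to it. For a sufficiently large absolute constant $C_1$, put
$$a=\Big\lceil\sqrt{\log\big(2(m+1)/\eta^2\big)}\Big\rceil,\qquad u=\big\lceil4(a+2)^2+\log\big(2(m+1)/\eta\big)\big\rceil,$$
$$B=\lceil C_1k\log m\rceil,\qquad\rho=\frac\beta{14B},\qquad l=\lceil m^{1/4}\rceil,\qquad\Delta=\frac{\sqrt{mu}}{l\rho},$$
$$W=\lceil\Delta/\rho\rceil,\qquad D=k\max\{l,(W+1)u\},\qquad j_1=\lfloor m/2-a\sqrt m\rfloor,\qquad j_0=j_1-\lfloor\sqrt m\rfloor .$$
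Here $u=O(\log(m/\eta))$, and
$$D\lceil u/\rho\rceil=O(km^{1/4}u^{5/2}\rho^{-3})=O(m^{1/4+4/C}\log^6m).$$
Since $m\ge2^C$, a sufficiently large $C$ ensures that
$$j_0\ge0,\qquad D\lceil u/\rho\rceil\le j_1-j_0 . \tag{4}$$

### 4.1 Choosing the subspace

For $S\subseteq\{0,1\}^m$, let $V_i(S)\subseteq\mathbb R^S$ be the space of restrictions of polynomials of degree at most $i$. Let $N_i=\sum_{i'\le i}\binom m{i'}$. The *leverage* of a point of $S$ is its diagonal entry in the projection onto $V_{j_1}(S)$. Starting from $S_0$, repeatedly delete a point whose current leverage exceeds $\eta$, until there is none.

**Lemma 12** *At most $\eta2^m/2$ points are deleted.*

**Proof:** The restrictions to $S$ of the integer polynomials of degree at most $j_1$ form a lattice in $\mathbb Z^S$ that spans $V_{j_1}(S)$. The Gram determinant $G(S)$ of a basis of this lattice is a positive integer. Put $\Psi(S)=\dim V_{j_1}(S)+\ln G(S)\ge0$. We claim that deleting a point $\sigma$ of leverage $\lambda$ decreases $\Psi$ by at least $\lambda$.

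If $\lambda<1$, restriction to $S\setminus\{\sigma\}$ is injective on the space and carries a lattice basis to a lattice basis. By the matrix determinant lemma, $G$ is multiplied by $1-\lambda\le e^{-\lambda}$.

If $\lambda=1$, the space contains the unit vector $e_\sigma$, and its dimension drops by one. The kernel of restriction on the lattice is generated by $ce_\sigma$ for a nonzero integer $c$. This vector, together with lifts of a basis of the new lattice, is a basis of the old one. So $G$ is divided by $c^2\ge1$. This proves the claim.

In particular $\Psi(S_0)\le\Psi(\{0,1\}^m)$, which is at most $(m+1)N_{j_1}$ by Hadamard's inequality for the monomial basis. Hoeffding's inequality gives $N_{j_1}\le e^{-2a^2}2^m\le\eta^22^m/(2(m+1))$. Each deletion decreases $\Psi$ by more than $\eta$, and the lemma follows. ■

Let $S$ be the remaining set, so $|S|\ge\eta2^m/2$. Write $V_i=V_i(S)$ and $r_i=\dim V_i$.

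We have $r_i\ge|S|N_i/2^m$, a real version of a bound of Nie and Wang [20]. Indeed, the projection onto the polynomials of degree at most $i$ on the whole cube has constant diagonal $N_i/2^m$. Its principal submatrix on $S$ has rank $r_i$ and eigenvalues in $[0,1]$, so its trace is at most $r_i$.

The standard entropy estimate for $\binom m{j_0}$ gives $N_{j_0}\ge2^{m-4(a+2)^2}/(m+1)$. Hence $r_{j_0}\ge2^{m-u}$. By (4), the interval $[j_0,j_1]$ contains $\lceil u/\rho\rceil$ consecutive steps of length $D$. The dimension cannot grow by a factor greater than $1+\rho\ge2^\rho$ in all of them. So there is a $j$ with $j_0\le j\le j_1-D$ such that
$$r:=r_j\ge2^{m-u},\qquad r_{j+D}\le(1+\rho)r . \tag{5}$$

We take $V=V_j$, extended by zero outside $S$. Since $V\subseteq V_{j_1}$, part (a) of Lemma 3 holds. All the steps are exact linear algebra on integer matrices of order at most $2^m$, and take time $2^{O(m)}$.

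For part (b) we need an integer basis of $V$ with small volume.

**Lemma 13** *There is an integer matrix $A$ whose columns are a basis of $V$, with $\ln\det(A^{\mathsf T}A)\le r\sqrt{mu}$.*

**Proof:** Order the multilinear monomials by degree, breaking ties lexicographically. Keep each monomial of degree at most $j$ that is not a linear combination of earlier monomials on $S$. The kept monomials form a basis of $V$, and we take them as the columns of $A$.

Their supports form a family $\mathcal A$ that is closed under taking subsets. Indeed, if a monomial is a combination of earlier ones on $S$, the same is true after multiplying it by a new variable.

On the whole cube, the monomial with support $J$ equals $\pm2^{-|J|}\chi_J$ plus a combination of parities of proper subsets of $J$. This change of basis is triangular on $\mathcal A$. So the Gram determinant of the kept monomials on the whole cube is $\prod_{J\in\mathcal A}2^{m-2|J|}$. Restricting to $S$ can only decrease it.

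Let $v$ be the average of $m-2|J|$ over $\mathcal A$. For $\lambda>0$, Jensen's inequality and (5) give
$$e^{\lambda v}\le\frac1r\sum_{J\subseteq[m]}e^{\lambda(m-2|J|)}\le2^ue^{\lambda^2m/2}.$$
Optimizing $\lambda$ gives $v\le\sqrt{2mu\ln2}$. Thus $\ln\det(A^{\mathsf T}A)\le rv\ln2\le r\sqrt{mu}$. ■

### 4.2 Separating the scales

Fix a polynomial $p$ of degree at most $k$. Every linear threshold function of $N$ Boolean variables has a representation with integer coefficients of magnitude $2^{O(N\log N)}$ [18]. Apply this with the $N\le(m+1)^k$ monomials as variables, and then replace $p$ by $2p-1$. This leaves the set $\{p>0\}$ unchanged. By the choice of $C_1$, we may now assume that $p$ is nowhere zero and that $L=\ln|p|$ satisfies $0\le L<2^B-1$.

For $Y\subseteq S$, let $\operatorname{rk}(Y)$ be the rank of the rows of $A$ indexed by $Y$. A *base* is a set of $r$ points whose rows are independent. Let $I^*$ be the base chosen greedily in nonincreasing order of $L$. By the greedy theorem for matroids, $I^*$ has maximum weight for every weight function that is a nondecreasing function of $L$. Finally, let
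$$Y^+=\{\sigma\in S:\ |L(\sigma)-L(\tau)|<\Delta\text{ for some }\tau\in Y\}.$$

**Lemma 14** *Every $Y\subseteq S$ satisfies $\operatorname{rk}(Y)\le|I^*\cap Y^+|+2\rho r$.*

**Proof:** Assume that $Y$ is nonempty. For $\psi:S\to\mathbb R$, let $M(\psi)$ be the maximum of $\sum_{\sigma\in I}\psi(\sigma)$ over all bases $I$. The Cauchy–Binet formula gives
$$\det(A^{\mathsf T}e^\psi A)=\sum_I\det(A_I)^2\exp\Big(\sum_{\sigma\in I}\psi(\sigma)\Big).$$
Each base has $\det(A_I)^2\ge1$, because $A$ is an integer matrix. By Lemma 13, the sum of these squares is at most $e^H$, where $H=r\sqrt{mu}=l\Delta\rho r$. Therefore
$$M(\psi)\le\ln\det(A^{\mathsf T}e^\psi A)\le M(\psi)+H\qquad\text{for every }\psi. \tag{6}$$

Now take
$$\psi(\sigma)=2l\,\max\Big\{0,\ \Delta-\min_{\tau\in Y}|L(\sigma)-L(\tau)|\Big\}.$$
This function lies in $[0,2l\Delta]$, equals $2l\Delta$ on $Y$, and vanishes outside $Y^+$. Moreover, $2lL+\psi$ is a nondecreasing function of $L$.

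For a subspace $U\subseteq\mathbb R^S$ with basis matrix $A_U$, put
$$\Phi(U)=\ln\det(A_U^{\mathsf T}e^\psi A_U)-\ln\det(A_U^{\mathsf T}A_U).$$
This is the log determinant of the compression of $e^\psi$ to $U$, whose eigenvalues lie in $[1,e^{2l\Delta}]$. By eigenvalue interlacing, $U\subseteq U'$ implies
$$\Phi(U)\le\Phi(U')\le\Phi(U)+2l\Delta(\dim U'-\dim U).$$
Both $V$ and $p^lV$ are $r$-dimensional subspaces of $V_{j+D}$. So (5) gives
$$\Phi(V)\le\Phi(V_{j+D})\le\Phi(p^lV)+2l\Delta\rho r .$$

A maximal independent subset of $Y$ extends to a base. Hence (6) gives
$$\Phi(V)\ge M(\psi)-H\ge2l\Delta\operatorname{rk}(Y)-H .$$
The space $p^lV$ has basis matrix $p^lA$, and $I^*$ is a maximum weight base for both $2lL$ and $2lL+\psi$. Hence (6) also gives
$$\Phi(p^lV)\le M(2lL+\psi)+H-M(2lL)=\sum_{\sigma\in I^*}\psi(\sigma)+H\le2l\Delta\,|I^*\cap Y^+|+H .$$
Combine the last three displays and divide by $2l\Delta$. ■

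For a shift $\vartheta\in[0,W)$, divide $S$ into *windows* according to the value of
$$z(\sigma)=\lfloor(L(\sigma)+\vartheta)/W\rfloor\in\{0,\dots,2^B-1\}.$$
For a uniformly random shift, $L(\sigma)+\vartheta$ is within $\Delta$ of a multiple of $W$ with probability at most $2\Delta/W\le2\rho$. Fix a shift for which at most $2\rho r$ points of $I^*$ have this property.

Let $Y$ be any union of windows. Every point of $Y^+\cap(S\setminus Y)^+$ has the property just described. So Lemma 14 gives
$$\operatorname{rk}(Y)+\operatorname{rk}(S\setminus Y)\le r+6\rho r .$$
The vectors of $V$ supported on $Y$ form a space of dimension $r-\operatorname{rk}(S\setminus Y)$. Those supported on $S\setminus Y$ form a space of dimension $r-\operatorname{rk}(Y)$. The direct sum of these two spaces has dimension at least $r-6\rho r$. It is preserved by every invertible diagonal matrix $E$ that is constant on $Y$ and constant on $S\setminus Y$.

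For $r$-dimensional subspaces put $\operatorname{dist}(U,U')=r-\dim(U\cap U')$. This is a metric, and it is invariant under invertible linear maps. We have just shown that $\operatorname{dist}(V,EV)\le6\rho r$ for each such $E$.

For $\zeta>0$, let $E_\zeta$ be the diagonal matrix with entries $\zeta^{z(\sigma)}$. Writing $z$ in binary expresses $E_\zeta$ as a product of $B$ matrices of the above kind. By the triangle inequality,
$$\operatorname{dist}(V,E_\zeta V)\le6B\rho r .$$

Define $\tilde V_i=\lim_{\zeta\to0}E_\zeta V_i$. The limit exists in the Grassmannian, because the Plücker coordinates of $E_\zeta V_i$ are polynomials in $\zeta$. We have
$$\dim\tilde V_i=r_i,\qquad\tilde V_i\subseteq\tilde V_{i+1},\qquad p\tilde V_i\subseteq\tilde V_{i+k},\qquad E_\zeta\tilde V_i=\tilde V_i .$$
The inclusions hold before taking the limit, and the last identity follows from $E_\zeta E_{\zeta'}=E_{\zeta\zeta'}$. A lower bound on the dimension of an intersection is a closed condition, so also
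$$\dim(V\cap\tilde V_j)\ge r-6B\rho r . \tag{7}$$

### 4.3 Separating the signs

Rescale $p$ on each window by putting $\nu=p\,e^{\vartheta-Wz}$. Then $\nu$ has the sign of $p$, and $1\le|\nu|\le e^W$. Multiplication by $\nu$ is a scalar multiple of $pE_{e^{-W}}$, so $\nu\tilde V_i\subseteq\tilde V_{i+k}$ for all $i$.

Following Newman [19], let
$$P(v)=\prod_{i=0}^W(v+e^i)^u .$$
For $1\le v\le e^W$, all the ratios $|e^i-v|/(e^i+v)$ are at most 1, and one of them is at most $(e-1)/(e+1)<1/2$. Thus $|P(-v)|\le2^{-u}P(v)\le\eta P(v)$.

Put $P_1=P(\nu)$ and $P_0=P(-\nu)$. Where $p>0$, we have $P_1\ne0$ and $|P_0|\le\eta|P_1|$. Where $p<0$, the same holds with $P_0$ and $P_1$ exchanged. Since $k\deg P\le D$, multiplication by either function maps $\tilde V_j$ into $\tilde V_{j+D}$.

Diagonalize the quadratic form $\|P_1v\|^2-\|P_0v\|^2$ on $\tilde V_j$. This gives $\tilde V_j=U_1\oplus U_0$, with the form nonnegative on $U_1$ and nonpositive on $U_0$. For $v\in U_1$,
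$$\|1_{\{p<0\}}P_1v\|\le\eta\|P_0v\|\le\eta\|P_1v\| .$$
So $P_1U_1$ is $\eta$-concentrated on $\{p>0\}$. If $v\in U_1$ and $P_1v=0$, then $P_0v=0$ too, and hence $v=0$. Thus $\dim P_1U_1=\dim U_1$. In the same way, $P_0U_0$ is $\eta$-concentrated on $\{p<0\}$ and has the dimension of $U_0$.

Finally, let $V^b=V\cap P_bU_b$ for $b=0,1$. By (5) and (7), the codimension of $V\cap\tilde V_{j+D}$ in $\tilde V_{j+D}$ is at most $\rho r+6B\rho r\le7B\rho r$. Both spaces $P_bU_b$ lie in $\tilde V_{j+D}$, so
$$\dim V^1+\dim V^0\ge r-14B\rho r=(1-\beta)r .$$
This proves part (b) of Lemma 3. ■
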